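\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ep}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\SDP}{\mathrm{H}_{\geq}}
\newcommand{\DP}{\mathrm{H}_{>}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp logarithmic stability of\\ Unbalanced Non-commutative Optimal Transport}
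\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how Unbalanced Non-commutative Optimal Transport depends on its marginals. The balanced and the commutative values are H\"older continuous, but the modulus of continuity of the unbalanced non-commutative value is only logarithmic. For a perturbation of size $\delta$, we prove bounds of order $1/\log(1/\delta)$ for the value, with the best constant, and for the minimizer of the entropy regularized problem. Without regularization, the order for the optimal marginals is $1/\sqrt{\log(1/\delta)}$. All three bounds are sharp, dimension-free, and valid for semi-definite positive matrices. For each fixed cost we also compute the exact asymptotic modulus of the regularized value. It is logarithmic unless the cost acts trivially on the perturbed factor.
\end{abstract}

\section{Introduction}

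Let $\ep\geq0$ and $\tau_1,\tau_2>0$, let $\cH_1,\cH_2$ be Hilbert spaces of finite dimensions $d_1,d_2$, and write $\rmH$, $\SDP$, $\DP$ for the Hermitian, semi-definite positive and definite positive operators. Given a cost $C\in\rmH(\cH_1\otimes\cH_2)$ and non-zero $\rho\in\SDP(\cH_1)$, $\sigma\in\SDP(\cH_2)$, Gerolin and Monina \cite{GM} introduced the Unbalanced Non-commutative Optimal Transport problem
\begin{equation}\label{UQOT}
\cQ[\rho,\sigma]=\min\left\{\Tr[C\Gamma]+\ep\cS[\Gamma]+\tau_1\cE[\Gamma_1|\rho]+\tau_2\cE[\Gamma_2|\sigma]\ :\ \Gamma\in\SDP(\cH_1\otimes\cH_2)\right\}.
\end{equation}
Here $\Gamma_1=\Tr_2[\Gamma]$, $\Gamma_2=\Tr_1[\Gamma]$, $\cS[\Gamma]=\Tr[\Gamma(\log\Gamma-\Id)]$, and
\[
\cE[a|b]=D(a|b)-\Tr[a]+\Tr[b],\qquad
D(a|b)=\begin{cases}\Tr[a(\log a-\log b)]&\text{if }\ker b\subset\ker a,\\+\infty&\text{otherwise.}\end{cases}
\]
The two penalties replace the constraints $\Gamma_1=\rho$, $\Gamma_2=\sigma$ of the balanced problem \cite{FGP}, as in the theory for positive measures \cite{CPSV,KMV,LMS}.

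Problem \eqref{UQOT} is posed on the closed cone of semi-definite matrices, yet the data enter through their logarithms. In this note we ask how much the value and the minimizer can move when a marginal is slightly perturbed. One might expect a relaxed constraint to make the problem more robust. It turns out to do the opposite: in the worst case, determining the value to accuracy $\theta$ requires knowing the marginal to an accuracy exponentially small in $1/\theta$.

Existence and $\Gamma$-convergence for \eqref{UQOT} are treated in \cite{GM}. Caputo, Gerolin, Monina and Portinale \cite{CGMP} proved strong duality and characterized the optimizers for fixed definite positive marginals. For measures, Eckstein and Nutz \cite{EN} proved H\"older stability of balanced entropic plans, and Andrade, Peyr\'e and Poon \cite{APP} gave finite-sample bounds for unbalanced ones. The continuity bounds for $D$ in its second argument in \cite{ABDJCG,BCGP} involve a smallest eigenvalue or a domination constant, and they degenerate at the boundary of the cone. The closest result we know is Donald's theorem \cite{Donald} that Araki's perturbed state, which for matrices is $\exp(\log\alpha-C)$, is norm continuous in $\alpha$. It is qualitative and corresponds to $\cH_2=\C$. We are not aware of an earlier quantitative stability result for \eqref{UQOT}.

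\medskip\noindent
\textbf{Main contributions:} Let $M=\max\Sp(C)-\min\Sp(C)$, perturb $\rho$ by a relative amount $\delta$, and put $L=\log(1/\delta)$.
(i) We prove three dimension-free estimates (Theorem \ref{thm:main}). Per unit of transported mass, $\cQ[\rho,\sigma]-\tau_1\Tr[\rho]$ moves by at most $(M^2+o(1))/(4\tau_1L)$. If $\ep>0$, the minimizer moves by $O(1/L)$ in trace norm. If $\ep=0$, its marginals move by $O(1/\sqrt L)$.
(ii) We show that the constant and the three orders are optimal (Remark \ref{rem:sharp} and Theorem \ref{thm:half}).
(iii) For $\ep>0$, $\sigma>0$ and every cost, we expand the value at a semi-definite marginal (Theorem \ref{thm:expansion}). If $P^\perp$ projects onto $\ker\rho$ and $\Gamma^\rho$ is the minimizer, then
\[
\cQ[\rho+\delta P^\perp,\sigma]=\cQ[\rho,\sigma]-\frac{\Tr[\Gamma^\rho C(P^\perp\otimes\Id)C]}{\tau_1L}+O\Big(\frac{\log L}{L^2}\Big).
\]
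We prove that such perturbations are asymptotically the worst ones. This gives the exact modulus of continuity on density matrices (Theorem \ref{thm:modulus}) and the exact minimax error for estimating the value from copies of $\rho$ (Corollary \ref{cor:minimax}).

We only vary $\rho$. Perturbations of $\sigma$ are covered by symmetry, and joint perturbations by the triangle inequality.

\medskip\noindent
\textbf{Methodology and organization of the paper:} In section \ref{sec:matrices} we show that two nearby ordered matrices coincide outside a common invariant block of small trace, after a small change of their logarithms in operator norm. Such a change is a perturbation of the cost; trading marginals for costs is also the strategy of \cite[Section 3.3]{EN}. In section \ref{sec:stability} we estimate the effect of deleting the small block. Strong convexity and the bound on the value alone would give $O(1/\sqrt L)$ for the minimizer. To reach $O(1/L)$ we purify the minimizer and exchange only its main component. Section \ref{sec:sharp} contains the lower bounds and the exact asymptotics. No duality theorem is used.

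\section{Small perturbations of positive matrices}\label{sec:matrices}

We write $h(a)=-\Tr[a\log a]$ for $a\geq0$, $h_2$ for the binary entropy, $\|a\|_p=(\Tr|a|^p)^{1/p}$, and $G^\perp=\Id-G$ for an orthogonal projection $G$. Identity factors in tensor products are often omitted. The fidelity of two density matrices is $F(a,b)=\|\sqrt a\sqrt b\|_1$.

We use the following standard facts \cite{Bhatia,Watrous}. For $0<p\leq1$, the functions $\log t$ and $t^p$ are operator monotone, and Rotfel'd's inequality $\Tr[(a+b)^p]\leq\Tr[a^p]+\Tr[b^p]$ holds for $a,b\geq0$. For density matrices $a,b$ and $q\in[0,1]$,
\begin{gather}
D(a|b)\geq\tfrac12\|a-b\|_1^2,\qquad 2-2F(a,b)\leq\min\{D(a|b),\|a-b\|_1\},\label{pinsker}\\
0\leq h((1-q)a+qb)-(1-q)h(a)-qh(b)\leq h_2(q).\label{mixing}
\end{gather}
Finally, suppose that the purifying space is at least as large as the original one. Then, by Uhlmann's theorem, every purification $\Phi$ of $a$ admits a purification $\Psi$ of $b$ with $\|\Phi-\Psi\|^2=2-2F(a,b)$.

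\subsection{Increments of the logarithm and of the entropy}

The first lemma controls a logarithmic increment in mean square. Its proof uses the positivity of the derivative of the logarithm, in the manner of Audenaert \cite{Audenaert}.

\begin{lemma}\label{lem:log}
Let $\cH,\cH'$ be finite-dimensional Hilbert spaces and let $x\in\SDP(\cH)$.
\begin{enumerate}
\item[(a)] For every $a\in\DP(\cH)$, we have $\Tr[a(\log(a+x)-\log a)^2]\leq4\Tr[x]$.
\item[(b)] For $\Phi\in\cH\otimes\cH'$ let $\Phi_{\cH}=\Tr_{\cH'}|\Phi\rangle\langle\Phi|$. Then $\Phi\mapsto h(\Phi_{\cH}+x)-h(\Phi_{\cH})$ is Lipschitz on $\cH\otimes\cH'$ with constant $4\sqrt{\Tr[x]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a_t=a+tx$, $B=\log(a+x)-\log a$, and
\[
E_t=t\frac{d}{dt}\log a_t=\int_0^\infty(a_t+r)^{-1}\,tx\,(a_t+r)^{-1}\,dr .
\]
Since $0\leq tx\leq a_t$ and $\int_0^\infty a_t(a_t+r)^{-2}dr=\Id$, we have $0\leq E_t\leq\Id$ and $\Tr[a_tE_t]=t\Tr[x]$. Hence $\|E_t\sqrt a\|_2^2\leq\Tr[aE_t]\leq t\Tr[x]$. As $B=\int_0^1E_t\,dt/t$, it follows that $\|B\sqrt a\|_2\leq2\sqrt{\Tr[x]}$.

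(b) Fix $r>0$, put $a=\Phi_{\cH}+r\Id$, and define $B$ as above. The function $\Phi\mapsto h(a+x)-h(a)$ is smooth, and its derivative in the direction $\dot\Phi$ is $-2\re\langle\dot\Phi,B\Phi\rangle$. By (a), $\|B\Phi\|^2\leq\Tr[aB^2]\leq4\Tr[x]$. This gives the Lipschitz bound for each $r>0$, and we let $r\to0^+$.
\end{proof}

\subsection{A block decomposition}

To pass from mean square to operator norm, we need a Markov inequality whose exceptional projection commutes with the reference matrix. The inductive construction below is in the spirit of Cuculescu's projections for martingales \cite{Cuculescu}.

\begin{lemma}[Markov inequality with a commuting projection]\label{lem:markov}
Let $\cH$ be a finite-dimensional Hilbert space, let $\kappa>0$, and let $\gamma\in\DP(\cH)$ have spectrum in $e^{\kappa\mathbb Z}$. For every $W\in\SDP(\cH)$ there is a projection $G$ commuting with $\gamma$ such that
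\[
GWG\leq G\qquad\text{and}\qquad\Tr[\gamma G^\perp]\leq\frac{\Tr[\gamma W]}{1-e^{-\kappa}}.
\]
\end{lemma}

\begin{proof}
Let $\gamma=\sum_{j=1}^n\gamma_jP_j$ be the spectral decomposition, with $\gamma_1>\dots>\gamma_n$. We construct subspaces $K_j\subset\ran P_j$ such that the quadratic form of $\Id-W$ is definite positive on $V_j=K_1\oplus\dots\oplus K_j$. Start from $V_0=\{0\}$. Given $V_{j-1}$, write the compression of $\Id-W$ to $V_{j-1}\oplus\ran P_j$ as
\[
\begin{pmatrix}X&Y\\Y^*&Z\end{pmatrix},\qquad X>0.
\]
Let $K_j$ be the spectral subspace of the Schur complement $Z-Y^*X^{-1}Y$ for $(0,\infty)$; if $V_{j-1}=\{0\}$, the Schur complement is $Z$. Then $\Id-W$ is definite positive on $V_j$.

By Sylvester's law of inertia, the codimension of $K_j$ in $\ran P_j$ equals the number of non-positive eigenvalues of the block matrix. This is the number of eigenvalues in $[1,\infty)$ of the corresponding compression of $W$, so it is at most $\sum_{i\leq j}\Tr[P_iW]$. The projection $G$ onto $V_n$ therefore commutes with $\gamma$ and satisfies $GWG\leq G$ and
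\[
\Tr[\gamma G^\perp]\leq\sum_i\Tr[P_iW]\sum_{j\geq i}\gamma_j\leq\frac{1}{1-e^{-\kappa}}\sum_i\gamma_i\Tr[P_iW].\qedhere
\]
\end{proof}

\begin{proposition}[Block decomposition]\label{prop:structure}
Let $\cH$ be a finite-dimensional Hilbert space, $0<\kappa\leq1$ and $0<\eta\leq\kappa^3/100$. Let $\alpha\leq\alpha'$ in $\DP(\cH)$ satisfy $\Tr[\alpha'-\alpha]\leq\eta\Tr[\alpha]$. Then there exist $\gamma,\gamma'\in\DP(\cH)$ and a projection $G\neq0$ commuting with both, such that $\gamma\leq\alpha$, $G\gamma=G\gamma'$, and
\begin{gather*}
\|\log\alpha-\log\gamma\|_\infty\leq\kappa,\qquad\|\log\alpha'-\log\gamma'\|_\infty\leq3\kappa,\\
\max\{\Tr[G^\perp\gamma],\Tr[G^\perp\gamma']\}\leq100\,\eta\kappa^{-3}\Tr[G\gamma].
\end{gather*}
\end{proposition}

\begin{proof}
We may assume $\Tr[\alpha]=1$. Define $\gamma$ by rounding the eigenvalues of $\alpha$ down to $e^{\kappa\mathbb Z}$, a familiar device in quantum information (see \cite{TH}). Then $e^{-\kappa}\alpha\leq\gamma\leq\alpha$ and $\|\log\alpha-\log\gamma\|_\infty\leq\kappa$.

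Let $B=\log\alpha'-\log\alpha$. Lemma \ref{lem:log}(a) gives $\Tr[\gamma B^2]\leq4\eta$. Apply Lemma \ref{lem:markov} to $W=B^2/\kappa^2$. Since $1-e^{-\kappa}\geq\kappa/2$, we obtain $G$ commuting with $\gamma$ such that
\[
\|BG\|_\infty\leq\kappa,\qquad\Tr[G^\perp\gamma]\leq8\eta\kappa^{-3},\qquad\Tr[G\gamma]\geq e^{-1}-\tfrac8{100}\geq\tfrac14.
\]
Set $\gamma'=\exp(\log\gamma+G^\perp BG^\perp)$. It commutes with $G$, and $G\gamma'=G\gamma$. Moreover,
\[
\log\alpha'-\log\gamma'=(\log\alpha-\log\gamma)+BG+GBG^\perp
\]
has norm at most $3\kappa$. If $u\in\ran G^\perp$ is a unit eigenvector of $\gamma'$, then Jensen's inequality yields
\[
\langle u,\gamma'u\rangle=\exp\langle u,(\log\gamma+B)u\rangle\leq\exp\langle u,(\log\alpha')u\rangle\leq\langle u,\alpha'u\rangle.
\]
Summing over an orthonormal basis of such vectors, we conclude that
\[
\Tr[G^\perp\gamma']\leq\Tr[G^\perp\alpha']\leq e^\kappa\Tr[G^\perp\gamma]+\eta\leq23\,\eta\kappa^{-3}.\qedhere
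\]
\end{proof}

\section{Stability with respect to the marginals}\label{sec:stability}

Throughout this section $\ep\geq0$, $\tau_1,\tau_2>0$, and $\Sp(C)$ lies in an interval of length $M$. Implicit constants, and the meaning of ``large'' and ``small'', depend only on $\ep,\tau_1,\tau_2,M$. We assume $\sigma>0$. This is no restriction: we may replace $\cH_2$ by the support of $\sigma$, and the spectrum of the compressed cost lies in the same interval. Put
\[
T=\ep+\tau_1+\tau_2,\qquad\lambda=\ep+\tau_1,\qquad p=\frac{\tau_1}{\ep+\tau_1}\in(0,1].
\]

\subsection{Reduction to density matrices}

Let $\alpha=\rho^p$ and $\beta=\sigma^{\tau_2/(\ep+\tau_2)}$. For a density matrix $\omega$ on $\cH_1\otimes\cH_2$, define
\begin{align}
f_\alpha(\omega)&=\Tr[C\omega]+\ep D(\omega|\omega_1\otimes\omega_2)+\lambda D(\omega_1|\alpha)+(\ep+\tau_2)D(\omega_2|\beta)\label{f1}\\
&=\Tr[(C-\lambda\log\alpha-\tau_2\log\sigma)\omega]-\ep h(\omega)-\tau_1h(\omega_1)-\tau_2h(\omega_2),\label{f2}
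\end{align}
with value $+\infty$ unless $\ker\alpha\subset\ker\omega_1$. Let $w(\alpha)=\min f_\alpha$, and let $\omega^\alpha$ denote any minimizer.

At $\Gamma=t\omega$, the functional in \eqref{UQOT} equals $tf_\alpha(\omega)+Tt(\log t-1)+\tau_1\Tr[\rho]+\tau_2\Tr[\sigma]$. Minimizing in $t$ and $\omega$, we find that the minimizers and the value of \eqref{UQOT} are
\begin{equation}\label{reduction}
\Gamma^\rho=m(\rho)\,\omega^\alpha,\qquad m(\rho)=e^{-w(\alpha)/T},\qquad\cQ[\rho,\sigma]=\tau_1\Tr[\rho]+\tau_2\Tr[\sigma]-Tm(\rho).
\end{equation}
Multiplying $\rho$ by $t>0$ multiplies $m(\rho)$ and $\Gamma^\rho$ by $t^{\tau_1/T}$. Use $D(\omega_1|\alpha)\geq-\log\Tr[\alpha]$ and its analogue for $\beta$ in \eqref{f1}, and test with a multiple of $\alpha\otimes\beta$. This gives
\begin{equation}\label{apriori}
c_0\leq w(\alpha)+\lambda\log\Tr[\alpha]\leq c_0+M,\qquad c_0=\min\Sp(C)-(\ep+\tau_2)\log\Tr[\beta].
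\end{equation}

The next lemma collects the usual consequences of convexity and monotonicity.

\begin{lemma}\label{lem:basic}
Let $\alpha,\alpha'\in\SDP(\cH_1)$ be non-zero.
\begin{enumerate}
\item[(a)] For every density matrix $\omega$,
\[
f_\alpha(\omega)-w(\alpha)\geq\ep D(\omega|\omega^\alpha)+\tau_1D(\omega_1|\omega^\alpha_1)+\tau_2D(\omega_2|\omega^\alpha_2).
\]
In particular, all minimizers have the same marginals. If $\ep>0$, the minimizer is unique and its support is $(\ran\alpha)\otimes\cH_2$.
\item[(b)] If $\alpha\leq\alpha'$, then $f_{\alpha'}\leq f_\alpha$. As $r\to0^+$, we have $w(\alpha+r\Id)\to w(\alpha)$, and $\omega^{\alpha+r\Id}\to\omega^\alpha$ if $\ep>0$.
\item[(c)] If $\alpha,\alpha'>0$ and $\|\log\alpha-\log\alpha'\|_\infty\leq\kappa$, then $|w(\alpha)-w(\alpha')|\leq\lambda\kappa$ and $\ep\|\omega^\alpha-\omega^{\alpha'}\|_1\leq\lambda\kappa$.
\end{enumerate}
\end{lemma}

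\begin{proof}
(a) For density matrices $a,b$ and $a_t=(1-t)a+tb$,
\[
h(a_t)-(1-t)h(a)-th(b)=(1-t)D(a|a_t)+tD(b|a_t)\geq tD(b|a_t).
\]
Apply this to the three entropies in $w(\alpha)\leq f_\alpha((1-t)\omega^\alpha+t\omega)$, divide by $t$, and let $t\to0^+$. The inequality follows by lower semicontinuity of $D$. For the support, take $\omega$ proportional to $\alpha\otimes\beta$.

(b) The continuous functions $f_{\alpha+r\Id}$ increase to $f_\alpha$ as $r$ decreases to $0$. Together with operator monotonicity of the logarithm, this gives the first claim. Suppose $r_k\downarrow0$ and $\omega^{\alpha+r_k\Id}\to\omega$. For each fixed $r>0$ we then have $f_{\alpha+r\Id}(\omega)\leq\lim_kw(\alpha+r_k\Id)\leq w(\alpha)$. Letting $r\to0^+$ shows that $\omega$ minimizes $f_\alpha$ and that the values converge. Compactness completes the argument.

(c) We have $|f_\alpha-f_{\alpha'}|\leq\lambda\kappa$. By (a) and \eqref{pinsker},
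\[
\ep\|\omega^\alpha-\omega^{\alpha'}\|_1^2\leq(f_\alpha-f_{\alpha'})(\omega^{\alpha'})-(f_\alpha-f_{\alpha'})(\omega^\alpha)\leq\lambda\kappa\|\omega^\alpha-\omega^{\alpha'}\|_1.\qedhere
\]
\end{proof}

\subsection{Deleting a block of small trace}

Let $G$ be a projection on $\cH_1$. Subtracting a scalar from $C$ shows that $\|G^\perp CG\|_\infty\leq M/2$. Hence, for every density matrix $\phi=G\phi G$ on $\cH_1\otimes\cH_2$,
\begin{equation}\label{v}
v_G(\phi):=\Tr[\phi\,CG^\perp C]\in[0,M^2/4].
\end{equation}
Let $\cH_3$ be an auxiliary space of dimension $d_1d_2$. Given unit vectors $\Omega,\Phi,\Xi$ in $\cH_1\otimes\cH_2\otimes\cH_3$, we write $\omega,\phi,\xi$ for their reduced density matrices on $\cH_1\otimes\cH_2$.

\begin{lemma}[Splitting formula]\label{lem:split}
Let $\gamma\in\DP(\cH_1)$ commute with the projection $G$. Let $\Phi=G\Phi$ and $\Xi=G^\perp\Xi$ be unit vectors, $q\in[0,1]$, and $\Omega=\sqrt{1-q}\,\Phi+\sqrt q\,\Xi$. Then
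\begin{equation}\label{split}
f_\gamma(\omega)=(1-q)f_\gamma(\phi)+qf_\gamma(\xi)+2\sqrt{q(1-q)}\re\langle\Xi,C\Phi\rangle-\chi,
\end{equation}
where $0\leq\chi\leq Th_2(q)$. For fixed $q$ and $\Xi$, the remainder $\chi$ is Lipschitz in $\Phi$ with constant $4T\sqrt{q(1-q)}$.
\end{lemma}

\begin{proof}
In the linear part of \eqref{f2} only $C$ produces cross terms, because $\log\gamma$ and $\log\sigma$ commute with $G$. For the entropies, write $\Omega_I$ for the reduction of $\Omega$ to the factors in $I$. Complementary reductions of a unit vector have equal entropy, so
\[
h(\omega)=h(\Omega_3),\qquad h(\omega_1)=h(\Omega_{23}),\qquad h(\omega_2)=h(\Omega_2),
\]
and likewise for $\Phi$ and $\Xi$. In these three reductions $\cH_1$ is traced out, and therefore $\Omega_I=(1-q)\Phi_I+q\Xi_I$. Thus \eqref{split} holds with
\[
\chi=\ep\chi_3+\tau_1\chi_{23}+\tau_2\chi_2,\qquad\chi_I=h(\Omega_I)-(1-q)h(\Phi_I)-qh(\Xi_I).
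\]
The bounds on $\chi$ follow from \eqref{mixing}. Up to a term independent of $\Phi$, the quantity $\chi_I$ equals $h((1-q)\Phi_I+q\Xi_I)-h((1-q)\Phi_I)$. It remains to apply Lemma \ref{lem:log}(b) to the vector $\sqrt{1-q}\,\Phi$, with $x=q\Xi_I$.
\end{proof}

\begin{proposition}\label{prop:block}
Let $\gamma\in\DP(\cH_1)$ commute with the projection $G$, and assume that $\Tr[G^\perp\gamma]\leq e^{-\ell}\Tr[G\gamma]$ with $\ell$ large. Let $\omega=\omega^\gamma$ and $q=\Tr[G^\perp\omega]$. Then:
\begin{enumerate}
\item[(a)] $q=O(\ell^{-2})$, and $\phi=G\omega G/(1-q)$ satisfies $\|\omega-\phi\|_1=O(1/\ell)$.
\item[(b)] Both brackets below are non-negative, and
\[
[w(G\gamma)-w(\gamma)]+(1-q)[f_\gamma(\phi)-w(G\gamma)]\leq\frac{v_G(\phi)}{\lambda\ell}+O\Big(\frac{\log\ell}{\ell^2}\Big).
\]
\item[(c)] If $\ep>0$, then $\|\phi-\omega^{G\gamma}\|_1=O(1/\ell)$.
\item[(d)] If $C$ commutes with $G$, then $w(G\gamma)-w(\gamma)\leq Te^{(M-\lambda\ell)/T}$.
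\end{enumerate}
\end{proposition}

\begin{proof}
The case $G=\Id$ is trivial. Otherwise, decompose a purification of $\omega$ as in Lemma \ref{lem:split}, choosing the missing vector arbitrarily if $q\in\{0,1\}$. The functionals $f_\gamma$ and $f_{G\gamma}$ agree on density matrices supported in $G$, so the two brackets in (b) are non-negative. Call their sum $\Sigma$. In the same way, and by \eqref{apriori},
\[
f_\gamma(\xi)\geq w(G^\perp\gamma)\geq w(G\gamma)+\lambda\ell-M .
\]
Also $|\langle\Xi,C\Phi\rangle|\leq\|G^\perp C\Phi\|=\sqrt{v_G(\phi)}$, and $h_2(q)\leq q\log(e/q)\leq q\log(1/s)+s$ for every $s>0$. Inserting these bounds in \eqref{split} gives
\begin{equation}\label{key}
0\leq\Sigma\leq2\sqrt{q\,v_G(\phi)}-q\big(\lambda\ell-M-T\log(1/s)\big)+Ts .
\end{equation}
If $C$ commutes with $G$, then $v_G=0$, and the choice $s=e^{(M-\lambda\ell)/T}$ proves (d).

In general, take $s=\ell^{-2}$ and put $A=\lambda\ell-M-2T\log\ell\geq\lambda\ell/2$. The right-hand side of \eqref{key} is a quadratic polynomial in $\sqrt q$. Its non-negativity together with \eqref{v}, and its maximal value, give respectively
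\[
\sqrt q\leq\frac MA+\frac1\ell\sqrt{\frac TA},\qquad\Sigma\leq\frac{v_G(\phi)}A+\frac T{\ell^2}.
\]
Since $\|\omega-\phi\|_1\leq\big\||\Omega\rangle\langle\Omega|-|\Phi\rangle\langle\Phi|\big\|_1=2\sqrt q$, this proves (a) and (b).

For (c), Uhlmann's theorem and \eqref{pinsker} provide a purification $\Psi$ of $\omega^{G\gamma}$ with $\|\Phi-\Psi\|^2\leq D(\phi|\omega^{G\gamma})$. Necessarily $G\Psi=\Psi$. The reduction of $\sqrt{1-q}\,\Psi+\sqrt q\,\Xi$ to $\cH_1\otimes\cH_2$ is a competitor for $\omega$. When we compare the two values of $f_\gamma$ by Lemma \ref{lem:split}, the term $qf_\gamma(\xi)$ cancels, and we are left with
\[
(1-q)[f_\gamma(\phi)-w(G\gamma)]\leq(M+4T)\sqrt{q(1-q)}\,\|\Phi-\Psi\|.
\]
By Lemma \ref{lem:basic}(a) for $G\gamma$, the left-hand side is at least $(1-q)\ep\|\Phi-\Psi\|^2$. Consequently,
\[
\|\phi-\omega^{G\gamma}\|_1\leq2\|\Phi-\Psi\|\leq\frac{2(M+4T)}{\ep}\sqrt{\frac q{1-q}}=O(1/\ell).\qedhere
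\]
\end{proof}

\subsection{Dimension-free estimates}

We first compare ordered marginals. The last assertion of the next proposition is needed only in section \ref{sec:modulus}.

\begin{proposition}\label{prop:ordered}
Let $\alpha\leq\alpha'$ be non-zero elements of $\SDP(\cH_1)$, and assume that $\Tr[\alpha'-\alpha]\leq e^{-R}\Tr[\alpha]$ with $R$ large. Then
\begin{equation}\label{ordered}
0\leq w(\alpha)-w(\alpha')\leq\frac{M^2/4}{\lambda R}+O\Big(\frac{\log R}{R^2}\Big).
\end{equation}
If $\ep>0$, then $\|\omega^\alpha-\omega^{\alpha'}\|_1=O(1/R)$. If $\ep>0$ and $\alpha>0$, there is a non-zero $\alpha_0$ with $0\leq\alpha_0\leq\alpha$ and support projection $G$, such that $w(\alpha_0)=w(\alpha)+O(1/R)$ and \eqref{ordered} holds with $v_G(\omega^{\alpha_0})$ in place of $M^2/4$.
\end{proposition}

\begin{proof}
Adding $r\Id$ to both matrices preserves the hypothesis, so by Lemma \ref{lem:basic}(b) we may assume $\alpha>0$. Apply Proposition \ref{prop:structure} with $\eta=e^{-R}$ and $\kappa=R^{-2}$, and set $\alpha_0=G\gamma=G\gamma'$. Then $\alpha_0\leq\alpha\leq\alpha'$, and Proposition \ref{prop:block} applies to both $\gamma$ and $\gamma'$ with $\ell=R-6\log R-\log100$.

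Let $\phi$ be the density matrix that Proposition \ref{prop:block} associates with $\gamma'$. By its part (b) and Lemma \ref{lem:basic}(b),(c),
\[
w(\alpha')\leq w(\alpha)\leq w(\alpha_0)\leq w(\alpha')+3\lambda\kappa+\frac{v_G(\phi)}{\lambda\ell}+O\Big(\frac{\log\ell}{\ell^2}\Big).
\]
In view of \eqref{v}, this gives \eqref{ordered} and $w(\alpha_0)=w(\alpha)+O(1/R)$.

Now let $\ep>0$. In the list $\omega^\alpha,\omega^\gamma,\omega^{\alpha_0},\omega^{\gamma'},\omega^{\alpha'}$, consecutive terms are at distance $O(1/R)$ in trace norm, by Lemma \ref{lem:basic}(c) and Proposition \ref{prop:block}(a),(c). Finally, $v_G(\phi)=v_G(\omega^{\alpha_0})+O(1/R)$ by Proposition \ref{prop:block}(c).
\end{proof}

We can now prove the main result.

\begin{theorem}[Logarithmic stability]\label{thm:main}
Let $\ep,M\geq0$, $\tau_1,\tau_2>0$ and $p=\tau_1/(\ep+\tau_1)$. There exist $K,\delta_0>0$, depending only on $\ep,\tau_1,\tau_2,M$, with the following property. Let $\cH_1,\cH_2$ be finite-dimensional Hilbert spaces, and let $C\in\rmH(\cH_1\otimes\cH_2)$ have spectrum in an interval of length $M$. Let $\rho,\rho'\in\SDP(\cH_1)$ and $\sigma\in\SDP(\cH_2)$ be non-zero, with
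\[
\|\rho-\rho'\|_p\leq\delta\|\rho\|_p,\qquad0<\delta\leq\delta_0,\qquad L=\log(1/\delta).
\]
Let $\Gamma,\Gamma'$ be minimizers of \eqref{UQOT} for $(\rho,\sigma)$ and $(\rho',\sigma)$. Then:
\begin{enumerate}
\item[(i)] $\displaystyle\big|\cQ[\rho,\sigma]-\cQ[\rho',\sigma]-\tau_1\Tr[\rho-\rho']\big|\leq\Big(\frac{M^2}{4\tau_1L}+K\frac{\log L}{L^2}\Big)\Tr[\Gamma]$.
\item[(ii)] If $\ep>0$, then $\displaystyle\|\Gamma-\Gamma'\|_1\leq\frac KL\Tr[\Gamma]$.
\item[(iii)] If $\ep=0$, then $\displaystyle\|\Gamma_1-\Gamma'_1\|_1+\|\Gamma_2-\Gamma'_2\|_1\leq\frac K{\sqrt L}\Tr[\Gamma]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar\rho=\rho+(\rho'-\rho)_+=\rho'+(\rho-\rho')_+$, and let $\alpha,\alpha',\bar\alpha$ be the $p$-th powers of $\rho,\rho',\bar\rho$. Then $\alpha,\alpha'\leq\bar\alpha$. By Rotfel'd's inequality, both $\Tr[\bar\alpha-\alpha]$ and $\Tr[\bar\alpha-\alpha']$ are at most $\delta^p\Tr[\alpha]$. In particular $\Tr[\alpha']\geq\Tr[\alpha]/2$ for small $\delta$. Hence Proposition \ref{prop:ordered} applies to $(\alpha,\bar\alpha)$ and to $(\alpha',\bar\alpha)$ with $R=pL-\log2$. Since $\lambda p=\tau_1$, both $w(\alpha)$ and $w(\alpha')$ lie in the interval
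\[
\Big[w(\bar\alpha),\ w(\bar\alpha)+\frac{M^2}{4\tau_1L}+O\Big(\frac{\log L}{L^2}\Big)\Big].
\]
By \eqref{reduction}, the left-hand side of (i) equals $T|m(\rho)-m(\rho')|=Tm(\rho)\,|1-e^{(w(\alpha)-w(\alpha'))/T}|$. This proves (i), and shows that $m(\rho')=(1+O(1/L))\,m(\rho)$.

It therefore suffices to prove (ii) and (iii) for the normalized minimizers. For (ii), Proposition \ref{prop:ordered} shows that $\omega^\alpha$ and $\omega^{\alpha'}$ are both within $O(1/L)$ of $\omega^{\bar\alpha}$. For (iii), Lemma \ref{lem:basic}(a),(b) gives
\[
\tau_1D(\omega^\alpha_1|\omega^{\bar\alpha}_1)+\tau_2D(\omega^\alpha_2|\omega^{\bar\alpha}_2)\leq f_{\bar\alpha}(\omega^\alpha)-w(\bar\alpha)\leq w(\alpha)-w(\bar\alpha)=O(1/L).
\]
The same holds for $\alpha'$, and we conclude by \eqref{pinsker}.
\end{proof}

\begin{remark}[The exponent $p$]
If $\ep=0$, the hypothesis is in trace norm. If $\ep>0$, the quasi-norm is dictated by the problem: already for $C=0$, \eqref{reduction} and \eqref{apriori} show that $m(\rho)$ is proportional to $\|\rho\|_p^{\tau_1/T}$. For density matrices one may take $\delta=d_1^{\ep/\tau_1}\|\rho-\rho'\|_1$.
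\end{remark}

\begin{remark}[Perturbed states]
Take $\cH_2=\C$, $\sigma=1$ and $\ep=\tau_1=1/2$. For $\alpha>0$ we then have $w(\alpha)=-\log\Tr[e^{\log\alpha-C}]$, and $\omega^\alpha$ is the normalization of $e^{\log\alpha-C}$. Given density matrices with $\|\alpha-\alpha'\|_1\leq\delta$, compare both with $\alpha+(\alpha'-\alpha)_+$ by Proposition \ref{prop:ordered}. This gives $\|\omega^\alpha-\omega^{\alpha'}\|_1=O(1/\log(1/\delta))$, a dimension-free rate in the matrix case of Donald's theorem \cite{Donald}.
\end{remark}

\section{Sharpness and exact asymptotics}\label{sec:sharp}

We keep the notation of section \ref{sec:stability}, with $\sigma>0$ and $L=\log(1/\delta)$. Implicit constants may now depend also on $d_1,d_2,C,\sigma$.

\subsection{Expansion at a semi-definite marginal}

Let $\rho\in\SDP(\cH_1)$ be non-zero and singular, with support projection $P$, and put
\[
\rho_\delta=\rho+\delta P^\perp,\qquad\alpha=\rho^p,\qquad\alpha_\delta=\rho_\delta^p=\alpha+\delta^pP^\perp.
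\]
Proposition \ref{prop:block} applies to $\gamma=\alpha_\delta$ and $G=P$, with $\lambda\ell=\tau_1L+O(1)$. Here and in the next lemma, the constants are uniform as long as the non-zero eigenvalues of $\rho$ stay in a compact subset of $(0,\infty)$. The matching competitor is the one suggested by second-order perturbation theory for a ground state.

\begin{lemma}\label{lem:trial}
Let $\ep\geq0$, and let $\psi=P\psi P$ be a density matrix on $\cH_1\otimes\cH_2$. Then, as $\delta\to0^+$,
\[
w(\alpha_\delta)\leq f_\alpha(\psi)-\frac{v_P(\psi)}{\tau_1L}+O(L^{-2}).
\]
\end{lemma}

\begin{proof}
Write $v=v_P(\psi)$. If $v=0$, use $\psi$ as a competitor. Otherwise let $\Phi$ purify $\psi$, and apply Lemma \ref{lem:split} with $\Xi=-P^\perp C\Phi/\sqrt v$ and $q=v/(\tau_1L)^2$. By \eqref{f2}, $f_{\alpha_\delta}(\xi)=\tau_1L+O(1)$ and $f_{\alpha_\delta}(\psi)=f_\alpha(\psi)=O(1)$. Since $\langle\Xi,C\Phi\rangle=-\sqrt v$ and $\chi\geq0$, we obtain
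\[
w(\alpha_\delta)\leq f_\alpha(\psi)+q\tau_1L-2\sqrt{qv}+O(q),
\]
which is the claim.
\end{proof}

For $\ep>0$ and any non-zero $\rho\geq0$ with support projection $P$, define
\[
\cL(\rho)=\Tr[\Gamma^\rho C(P^\perp\otimes\Id)C]=m(\rho)\,v_P(\omega^\alpha).
\]

\begin{theorem}[Expansion at the boundary]\label{thm:expansion}
Let $\ep,\tau_1,\tau_2>0$, $C\in\rmH(\cH_1\otimes\cH_2)$ and $\sigma\in\DP(\cH_2)$. Let $\rho\in\SDP(\cH_1)$ be non-zero and singular, with support projection $P$. Then, as $\delta\to0^+$,
\begin{equation}\label{expansion}
\cQ[\rho_\delta,\sigma]=\cQ[\rho,\sigma]-\frac{\cL(\rho)}{\tau_1L}+O\Big(\frac{\log L}{L^2}\Big).
\end{equation}
If $C$ does not commute with $P\otimes\Id$, then $\cL(\rho)>0$, and $\|\Gamma^{\rho_\delta}-\Gamma^\rho\|_1$ has exact order $1/L$. If they commute, then $\cQ[\rho_\delta,\sigma]=\cQ[\rho,\sigma]+O(\delta^{\tau_1/T})$.
\end{theorem}

\begin{proof}
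Proposition \ref{prop:block}(b),(c) and Lemma \ref{lem:trial} with $\psi=\omega^\alpha$ give the two inequalities in
\[
w(\alpha)-w(\alpha_\delta)=\frac{v_P(\omega^\alpha)}{\tau_1L}+O\Big(\frac{\log L}{L^2}\Big).
\]
By \eqref{reduction}, $T(m(\rho_\delta)-m(\rho))=\cL(\rho)/(\tau_1L)+O(L^{-2}\log L)$, and \eqref{expansion} follows.

The support projection of $\Gamma^\rho$ is $P\otimes\Id$, by Lemma \ref{lem:basic}(a). Thus $\cL(\rho)=\|P^\perp C\sqrt{\Gamma^\rho}\|_2^2$ vanishes exactly when $P^\perp CP=0$, that is, when $C$ commutes with $P$. If it does not vanish, the order of $\|\Gamma^{\rho_\delta}-\Gamma^\rho\|_1$ follows from Theorem \ref{thm:main}(ii) and the lower bound $m(\rho_\delta)-m(\rho)$. The commuting case follows from Proposition \ref{prop:block}(d).
\end{proof}

\begin{remark}[Optimality in Theorem \ref{thm:main}]\label{rem:sharp}
Theorem \ref{thm:expansion} shows that the order in (ii) is optimal. For (i), take two qubits, $\rho=|0\rangle\langle0|$ and $C=\frac M2X\otimes X$, where $X$ is the first Pauli matrix. Then $\|\rho-\rho_\delta\|_p=\delta\|\rho\|_p$ and $v_P\equiv M^2/4$. By Lemma \ref{lem:trial} and \eqref{reduction}, the constant $M^2/(4\tau_1)$ cannot be lowered, for any $\ep\geq0$ and $\tau_1,\tau_2>0$.
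\end{remark}

\subsection{The modulus of continuity for a fixed cost}\label{sec:modulus}

The following theorem shows that, to leading order, no perturbation is worse than filling a kernel.

\begin{theorem}[Exact modulus]\label{thm:modulus}
Let $\ep,\tau_1,\tau_2>0$, $C\in\rmH(\cH_1\otimes\cH_2)$ and $\sigma\in\DP(\cH_2)$. Let $\rho,\rho'$ range over the density matrices on $\cH_1$, and put $\Lambda=\sup_\rho\cL(\rho)$. Then
\[
\lim_{\delta\to0^+}\ \log(1/\delta)\sup_{\|\rho-\rho'\|_1\leq\delta}\big|\cQ[\rho,\sigma]-\cQ[\rho',\sigma]\big|=\frac\Lambda{\tau_1}<\infty .
\]
The same holds with the constraint $1-F(\rho,\rho')\leq\delta$. Moreover, $\Lambda=0$ if and only if $C=\Id\otimes C_2$ for some $C_2\in\rmH(\cH_2)$.
\end{theorem}

\begin{proof}
By \eqref{apriori}, $m$ is bounded on density matrices, so $\Lambda<\infty$. By Theorem \ref{thm:expansion}, $\Lambda=0$ exactly when $C$ commutes with $P\otimes\Id$ for all projections $P$. This proves the last assertion. In view of \eqref{pinsker}, it remains to prove the lower bound for the trace norm and the upper bound for the fidelity.

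For the lower bound, fix a singular $\rho$, and let $\rho'$ be the normalization of $\rho_{\delta/(2d_1)}$. Then $\|\rho-\rho'\|_1\leq\delta$. By homogeneity of $m$, normalizing changes $\cQ$ by $O(\delta)$. Apply \eqref{expansion} and take the supremum over $\rho$.

For the upper bound, let $1-F(\rho,\rho')\leq\delta$. Mixing both matrices with $\Id/d_1$ does not decrease the fidelity, and $\cQ$ is continuous by Theorem \ref{thm:main}. We may therefore assume $\rho>0$. Choose purifications with $\|\Phi-\Phi'\|^2\leq2\delta$. Taking the partial trace of
\[
|\Phi'\rangle\langle\Phi'|\leq(1+L^{-2})\big(|\Phi\rangle\langle\Phi|+L^2|\Phi'-\Phi\rangle\langle\Phi'-\Phi|\big)
\]
gives $\rho'\leq(1+L^{-2})(\rho+x)$, where $x\geq0$ and $\Tr[x]\leq2L^2\delta$. Since $m$ is monotone and homogeneous, $m(\rho')\leq m(\rho+x)+O(L^{-2})$.

Put $\alpha=\rho^p$ and $\alpha'=(\rho+x)^p$. Then $\Tr[\alpha]\geq1$ and $\Tr[\alpha'-\alpha]\leq d_1(2L^2\delta)^p$. Hence Proposition \ref{prop:ordered} applies with $\lambda R=\tau_1L-O(\log L)$. Take $\alpha_0$ and $G$ from that proposition, and let $\rho^0=\alpha_0^{1/p}$. Then $m(\rho)=(1+o(1))\,m(\rho^0)$. Also $\Tr[\rho^0]\leq1$, because $\alpha_0\leq\alpha$ implies the same order for their ranked eigenvalues. As $\cL$ is homogeneous of positive degree, $\cL(\rho^0)\leq\Lambda$. Uniformly in $\rho$ and $\rho'$, we conclude that
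\[
\cQ[\rho,\sigma]-\cQ[\rho',\sigma]=T\big(m(\rho')-m(\rho)\big)\leq\frac{m(\rho^0)\,v_G(\omega^{\alpha_0})+o(1)}{\tau_1L}\leq\frac{\Lambda+o(1)}{\tau_1L}.
\]
Exchanging $\rho$ and $\rho'$ finishes the proof.
\end{proof}

A modulus of continuity governs the difficulty of estimating a functional, as in the work of Donoho and Liu \cite{DL}. Here it determines the constant as well.

\begin{corollary}[Estimation of the value]\label{cor:minimax}
In the setting of Theorem \ref{thm:modulus}, let $\widehat\cQ$ range over the real-valued outcomes of arbitrary measurements on $n$ copies of an unknown density matrix $\rho$. Then, as $n\to\infty$,
\[
\inf_{\widehat\cQ}\sup_\rho\ \mathbb E_{\rho^{\otimes n}}\big|\widehat\cQ-\cQ[\rho,\sigma]\big|=\frac{\Lambda+o(1)}{2\tau_1\log n}.
\]
\end{corollary}

\begin{proof}
Choose $\rho,\rho'$ with $\|\rho-\rho'\|_1\leq1/(n\log n)$ whose values differ by $(\Lambda+o(1))/(\tau_1\log n)$. For any measurement on $n$ copies, the two outcome distributions are within $1/\log n$ in total variation. The sum of the two risks is thus at least $1-1/\log n$ times the difference of the values. This is the lower bound.

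Conversely, Haah, Harrow, Ji, Wu and Yu \cite[Eq.~(14)]{HHJWY} construct a measurement whose output $\hat\rho$ satisfies $\mathbb P[F(\hat\rho,\rho)\leq1-\delta]\leq(n+1)^{3d_1^2}e^{-2n\delta}$ for all $\rho$. Take $\delta=(\log n)^2/n$, so that this probability is $o(1/\log n)$. Return the midpoint of the range of $\cQ[\cdot,\sigma]$ on $\{\rho':1-F(\hat\rho,\rho')\leq\delta\}$. Since $\sqrt{1-F}$ is a metric, any two points of this set satisfy $1-F\leq4\delta$. Theorem \ref{thm:modulus} and the boundedness of $\cQ[\cdot,\sigma]$ give the upper bound.
\end{proof}

\begin{remark}[The commutative and the balanced problems]
The logarithm needs both non-commutativity and soft constraints. Suppose first that all the data are diagonal. Let $0<\alpha\leq\alpha'$ with $\Tr[\alpha'-\alpha]\leq\eta\Tr[\alpha]$. Let $G$ project onto the coordinates where $\alpha'\leq(1+\sqrt\eta)\alpha$, and put $\gamma'=G\alpha+G^\perp\alpha'$. Then $\|\log\alpha'-\log\gamma'\|_\infty\leq\sqrt\eta$ and $\Tr[G^\perp\gamma']\leq2\sqrt\eta\Tr[\alpha]$ for $\eta\leq1$. As $G$ commutes with $C$, Proposition \ref{prop:block}(d) bounds $w(\alpha)-w(\alpha')$ by a constant times a power of $\eta$. The value is therefore H\"older continuous.

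For the balanced problem, let $\Gamma$ have marginals $(\rho,\sigma)$, and let $\|\rho-\rho'\|_1\leq\delta$, all of these being density matrices. Define $\bar\rho$ as in the proof of Theorem \ref{thm:main}. Following Datta and Renner \cite{DR}, consider the contraction $V=\rho'^{1/2}\bar\rho^{-1/2}$, with the inverse taken on the support. The marginals of $V\Gamma V^*$ are dominated by $\rho'$ and $\sigma$, and
\[
\|(\Id-V)\sqrt\Gamma\|_2^2\leq\|\sqrt{\bar\rho}-\sqrt{\rho'}\|_2^2\leq\Tr[\bar\rho-\rho']\leq\delta .
\]
Add to $V\Gamma V^*$ the tensor product of the two marginal deficits, divided by their common trace if it is non-zero. The result is a coupling of $(\rho',\sigma)$ within $4\sqrt\delta$ of $\Gamma$ in trace norm. By Fannes' inequality, the balanced value has modulus $O(\sqrt\delta\log(1/\delta))$ in fixed dimension.
\end{remark}

\subsection{The optimal marginals when $\ep=0$}

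We finish by showing that the square root in Theorem \ref{thm:main}(iii) is necessary, even for one fixed cost in fixed dimension. This effect comes from the interaction of the two marginals. It is absent when $\cH_2=\C$, because $f_\alpha$ then depends on $\ep$ and $\tau_1$ only through $\lambda$, up to an additive constant, and the estimate for $\ep>0$ applies.

\begin{theorem}\label{thm:half}
Let $\ep=0$, $\tau_1,\tau_2>0$, $\cH_1=\C^4$, $\cH_2=\C^2$ and $\sigma=\Id/2$. There exist a cost $C$ and a constant $k>0$ with the following property. For every small $\delta>0$ there is $\rho\in\SDP(\cH_1)$ of rank two, with $\Tr[\rho]\to1$ as $\delta\to0^+$, such that all minimizers $\Gamma$ for $(\rho,\sigma)$ and $\Gamma'$ for $(\rho_\delta,\sigma)$ satisfy
\[
\|\Gamma_1-\Gamma_1'\|_1+\|\Gamma_2-\Gamma_2'\|_1\geq\frac k{\sqrt{\log(1/\delta)}}.
\]
\end{theorem}

\begin{proof}
Let $X,Z$ be the Pauli matrices. Fix a small $a>0$, and put $s=\sqrt{a/L}$, $c=\sqrt{1-s^2}$ and $\mu=(\Id+sX)/2$. On $\C^2\otimes\C^2$ define
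\[
\Pi=\tfrac12(\Id+X\otimes X),\qquad N=c\,Z\otimes Z+s\,X\otimes\Id,\qquad\Delta=X\otimes\Id-\Id\otimes X .
\]
A direct computation gives
\begin{equation}\label{pauli}
N^2=\Id,\qquad N\Pi=\Pi N,\qquad\Delta^2=4\Pi^\perp,\qquad N\Delta+\Delta N=4s\Pi^\perp.
\end{equation}
Write $\cH_1=\C^2\otimes\C^2$, and set
\[
C=-\Id\otimes Z\otimes Z+X\otimes\Pi,\qquad\rho=|0\rangle\langle0|\otimes\mu\exp\Big(\frac{sX}{c\tau_1}\Big).
\]
The cost does not depend on $\delta$, and the non-zero eigenvalues of $\rho$ tend to $1/2$. Here $p=1$ and $P=|0\rangle\langle0|\otimes\Id$. We identify a density matrix $\phi=P\phi P$ with a density matrix on the last two qubits. Then $v_P(\phi)=\Tr[\phi\Pi]$ and
\[
f_\rho(\phi)=-c^{-1}\Tr[\phi N]+\tau_1D(\phi_1|\mu)+\tau_2D(\phi_2|\Id/2).
\]
Hence $w(\rho)=-1/c$, attained at $(\Id+N)/4$, and the optimal marginals are $\mu$ and $\Id/2$. In particular,
\begin{equation}\label{base}
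\Tr[\omega^\rho\Delta]=s,\qquad f_\rho(\phi)-w(\rho)\geq\Tr[\phi(\Id-N)].
\end{equation}

The density matrix $\psi=\Pi(\Id+N)/2$ has both marginals equal to $\mu$, and $\Tr[\psi N]=v_P(\psi)=1$. Since $D(\mu|\Id/2)\leq s^2$, Lemma \ref{lem:trial} yields
\[
w(\rho)-w(\rho_\delta)\geq\frac1{\tau_1L}-\tau_2s^2-O(L^{-2}).
\]
Now let $q$ and $\phi$ be given by Proposition \ref{prop:block} for the minimizer $\Gamma'/\Tr[\Gamma']$. Put $u=\Tr[\phi(\Id-N)]\geq0$ and $r=\Tr[\phi\Pi^\perp]\geq0$. Combining the last inequality with Proposition \ref{prop:block}(b) and \eqref{base}, we get
\[
(1-q)u+\frac r{\tau_1L}\leq\tau_2s^2+o(1/L).
\]
For small $\delta$ it follows that $u\leq2\tau_2s^2$ and $r\leq2\tau_1\tau_2a$. By \eqref{pauli} and the Cauchy--Schwarz inequality,
\[
\Tr[\phi\Delta]=2sr+\re\Tr[\phi(\Id-N)\Delta]\leq2sr+\sqrt{8ur}\leq s\big(4\tau_1\tau_2a+\tau_2\sqrt{32\tau_1a}\big).
\]
Choose $a$ so that the right-hand side is at most $s/2$. We have $m(\rho)=e^{1/(cT)}\in[1,e^{2/T}]$. Moreover, $\|\Gamma'-m(\rho)\phi\|_1=O(1/L)$ by Proposition \ref{prop:block}(a),(b). Together with \eqref{base}, this gives
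\[
\|\Gamma_1-\Gamma_1'\|_1+\|\Gamma_2-\Gamma_2'\|_1\geq\Tr[(\Gamma-\Gamma')(\Id\otimes\Delta)]\geq\frac s2-O(1/L),
\]
and the theorem holds with $k=\sqrt a/4$.
\end{proof}

\end{document}
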